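# Robust convex optimization: A hierarchy of safe approximations with dimension-free tightness

Claude

*Autonomous unpublished manuscript*

**Abstract** The Reformulation-Perspectification hierarchy of Bertsimas, den Hertog, Pauphilet and Zhen safely approximates robust convex constraints, but it comes without a bound on its conservatism. We add further levels to it and bound the conservatism of each, for uncertainty sets that are bounded intersections of $K$ concentric ellipsoids or elliptic cylinders. Suppose that the epigraph of the conjugate of the constraint function is described by $I$ linear or conic quadratic inequalities of any size. Then level $r$ is a semidefinite program, and it is no more conservative than enlarging the uncertainty set by a factor $O(\gamma\sqrt{1+I\log I/r})$. Here $\gamma=1$ for an ellipsoid, $\gamma=\sqrt{\pi/2}$ for a box, and $\gamma=1+\sqrt{2\ln K}$ in general. The factor drops to $(1+\varepsilon)\gamma$ at a level $O(I\log I\cdot\varepsilon^{-3}\log(1/\varepsilon))$, whatever the dimensions. For boxes, the constant $\sqrt{\pi/2}$ is optimal among polynomial-time approximations unless P = NP, and the hierarchy needs $\Omega(I)$ levels to approach it in the worst case. The bounds extend to arbitrary convex cones, with a dependence on their dimensions.

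**Keywords** Robust optimization · Safe approximation · Semidefinite hierarchy · Self-concordant barrier

**Mathematics Subject Classification** 90C17 · 90C22 · 90C25

## 1 Introduction

We study the robust constraint

$$h(A(x)z+b(x))\le 0,\qquad \forall z\in\mathcal Z, \tag{1}$$

for a proper, closed and convex function $h$ on $\mathbb R^m$, affine maps $A(\cdot)$ and $b(\cdot)$, and a convex set $\mathcal Z\subseteq\mathbb R^L$. Checking (1) is NP-hard in general, so one looks for a tractable sufficient condition, called a safe approximation. A safe approximation has *tightness factor* $\rho$ if it accepts every $x$ that satisfies (1) on the enlarged set $\rho\mathcal Z$ [6].

Bertsimas, den Hertog, Pauphilet and Zhen [8] rewrite (1) as a robust linear constraint over a non-convex set $\Theta$. Their main result [8, Proposition 2] uses the Reformulation-Perspectification-Technique (RPT) to construct convex sets with $\Theta\subseteq\Theta_2\subseteq\Theta_1\subseteq\Theta_0$. They leave approximation guarantees as an open problem. Dimension-free guarantees are known for special functions, notably quadratic constraints, conic quadratic constraints with independently perturbed sides [6, 7], and certain operator norms [17, 21].

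In this paper, we construct convex sets

$$\Theta\subseteq\dots\subseteq\Psi_2\subseteq\Psi_1\subseteq\Theta_2$$

and bound the tightness factor of every $\Psi_r$ (Theorem 1). We assume that $\mathcal Z$ is a bounded intersection of $K$ ellipsoids or elliptic cylinders centered at the origin. This class contains all centrally symmetric polytopes and both uncertainty sets used in the experiments of [8].

The function $h$ enters the bound only through a conic description of the epigraph of its conjugate. Each second-order cone in this description has weight 2, *regardless of its dimension*, and any other cone has weight equal to its dimension. Let $\nu$ be the total weight and $\theta$ the largest weight, and put

$$\gamma=\sqrt{\pi/2}\ \text{ if }\mathcal Z\text{ is the box }\{z:z_\ell^2\le1\ \forall\ell\},\qquad \gamma=1+\sqrt{2\ln K}\ \text{ otherwise}. \tag{2}$$

For bounded $\theta$, our results are as follows.

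- Level $r$ has tightness factor $O(\gamma\sqrt{1+\nu\log\nu/r})$.
- A level $r=O(\nu\log\nu\cdot\varepsilon^{-3}\log(1/\varepsilon))$ has tightness factor $(1+\varepsilon)\gamma$. With linear and second-order cones, and for fixed $\nu$ and $\varepsilon$, this gives a semidefinite program of polynomial size. Its factor is $1+\varepsilon$ on ellipsoids and $(1+\varepsilon)\sqrt{\pi/2}$ on boxes.
- On boxes, no polynomial-time approximation has a factor below $\sqrt{\pi/2}$ unless P = NP. The number of levels we use to approach this constant is optimal in $\nu$ for our hierarchy, up to $\log\nu$.

In contrast, $\Theta_2$ and its refinements in [8] need not have any finite tightness factor, even for one conic quadratic constraint on a disc.

Sect. 2 defines the hierarchy and states the main theorem, which is proved in Sect. 3. Sect. 4 compares it with earlier work, Sect. 5 gives the lower bounds, and Sect. 6 concludes.

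### 1.1 Examples

Table 1 gives the weights of the standard functions from [8] and of sums of norms. The sum-of-max function includes the piecewise linear function $\max_jy_j$. For a sum $\sum_jh_j(y_j)$, the total weight is at most the sum of the total weights of the terms. Giving the terms separate arguments is no restriction, since rows of $A(x)$ and $b(x)$ may be repeated.

**Table 1** Weights of common functions

| Type | $h$ | Cones besides half-lines | $\nu$ | $\theta$ |
|---|---|---|---|---|
| Quadratic | $y^\top y+\bar y$ | one second-order | $3$ | $2$ |
| Conic quadratic | $\lVert y\rVert_2+\bar y$ | one second-order | $4$ | $2$ |
| Sum of $J$ norms | $\sum_j\lVert y_j\rVert_2+\bar y$ | $J$ second-order | $2J+2$ | $2$ |
| Sum-of-max, $m$ pieces | $\sum_k\max_jy_{kj}$ | none | $m+2$ | $1$ |
| Geometric | $\ln\sum_{j=1}^me^{y_j}$ | $m$ exponential | $3m+2$ | $3$ |

### 1.2 Notations

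We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $h^*$ for the conjugate of $h$, and $\mathbb R[z]_d$ for the polynomials of degree at most $d$. A cone is *proper* if it is closed, convex, pointed and full-dimensional. Linear maps on polynomials act entrywise on matrices of polynomials. Random vectors carry a tilde.

## 2 The higher-order reformulation-perspectification approach

We keep the three steps of [8]: a bilinear reformulation, a convex relaxation, and a robust counterpart. The relaxation now multiplies the constraints on the conjugate by polynomials that are non-negative on $\mathcal Z$.

### 2.1 Step 1: Bilinear reformulation in conic form

Let

$$\Theta=\{(w,w_0,z,V,v_0): z\in\mathcal Z,\ h^*(w)\le w_0,\ V=wz^\top,\ v_0=w_0z\}.$$

For a set $\Phi$ in the same space, define

$$\operatorname{val}_\Phi(A,b)=\sup_{\Phi}\ \{\operatorname{Tr}(A^\top V)+b^\top w-w_0\}.$$

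Since $h=h^{**}$, we have $\operatorname{val}_\Theta(A,b)=\sup_{z\in\mathcal Z}h(Az+b)$ [8, Proposition 1]. Hence every $\Phi\supseteq\Theta$ gives a safe approximation $\operatorname{val}_\Phi(A(x),b(x))\le0$. We say that $\Phi$ has tightness factor $\rho$ if

$$\operatorname{val}_\Phi(A,b)\le\sup_{z\in\rho\mathcal Z}h(Az+b)\qquad\text{for all }A,b.$$

The safe approximation then has tightness factor $\rho$ as well.

**Assumption 1** $\mathcal Z=\{z:c_k(z)\ge0,\ k\in[K]\}$, where $c_k(z)=1-z^\top Q_kz$, $Q_k\succeq0$ and $\sum_kQ_k\succ0$.

Thus $\mathcal Z$ is the unit ball of a norm $\|\cdot\|$, whose dual norm we denote by $\|\cdot\|_*$. Translates and linear images of such sets are covered by changing $A(x)$ and $b(x)$.

**Assumption 2** There are a linear space $\mathcal L$ of vectors $\omega=(\tau,w,w_0,s)$, proper cones $\mathcal K_1,\dots,\mathcal K_I$ and linear maps $R_1,\dots,R_I$ such that

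$$\Gamma=\{\omega\in\mathcal L:R_i\omega\in\mathcal K_i,\ i\in[I]\}$$

satisfies $\operatorname{epi}h^*=\{(w,w_0):\exists s,\ (1,w,w_0,s)\in\Gamma\}$. The first of the $I$ constraints is $\tau\ge0$. Some $\omega^\circ\in\mathcal L$ satisfies $R_i\omega^\circ\in\operatorname{int}\mathcal K_i$ for all $i$.

We call the constraints $R_i\omega\in\mathcal K_i$ *blocks*. A *Lorentz block* is one whose cone is a second-order cone of dimension at least three. We write it in the rotated form

$$\mathcal K_i=\{(\alpha,\beta,u)\in\mathbb R_+\times\mathbb R_+\times\mathbb R^{n_i}:|u|^2\le\alpha\beta\}.$$

Put $\theta_i=2$ for Lorentz blocks and $\theta_i=\dim\mathcal K_i$ for the others. Let $\nu=\sum_i\theta_i$ and $\theta=\max_i\theta_i$. Linear equations and auxiliary variables carry no weight.

Every proper, closed and convex $h$ satisfies Assumption 2 with $I=2$ and $\nu\le m+3$. Indeed, let $\Gamma$ be the closed cone generated by $\{1\}\times\operatorname{epi}h^*$, let $\mathcal L$ be its span, and let $R_2$ be the quotient map by its lineality space.

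### 2.2 Step 2: Hierarchy of safe approximations

We replace each product $q(z)\omega$ by a new variable $\Omega(q)$ that is linear in the polynomial $q$. For Lorentz blocks we use the map

$$\Pi\begin{pmatrix}\alpha&u^\top\\u&Y\end{pmatrix}=(\alpha,\operatorname{Tr}Y,u),$$

which sends the positive semidefinite matrices of order $n_i+1$ onto $\mathcal K_i$.

**Definition 1** A linear map $\Omega:\mathbb R[z]_{2r}\to\mathcal L$ is a *moment map of order* $r\ge0$ if the following holds. For each Lorentz block there is a linear map $S_i$ from $\mathbb R[z]_{2r}$ to the symmetric matrices of order $n_i+1$ with $\Pi\circ S_i=R_i\circ\Omega$. Moreover, for every $0\le j\le r$ and every product $c$ of $j$ of the polynomials $c_k$, repetitions allowed,

$$\sum_{a,b=0}^{n_i}S_i(cf_af_b)_{ab}\ge0\quad\forall f_0,\dots,f_{n_i}\in\mathbb R[z]_{r-j}\qquad\text{(Lorentz blocks)}, \tag{3}$$

$$R_i\Omega(cf^2)\in\mathcal K_i\quad\forall f\in\mathbb R[z]_{r-j}\qquad\text{(other blocks)}. \tag{4}$$

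For $r\ge1$, let $\Psi_r$ be the set of points $(w,w_0,z,V,v_0)$ for which some moment map of order $r$ sends the constant $1$ to $(1,w,w_0,*)$ and the $\ell$-th coordinate function to $(z_\ell,Ve_\ell,v_{0\ell},*)$, for all $\ell\in[L]$. Here $*$ stands for arbitrary auxiliary components.

Moment maps of a given order form a convex cone. We also need the cone of *multipliers*

$$\mathcal M=\operatorname{cone}\big(\{c_1,\dots,c_K\}\cup\{f^2:f\text{ affine}\}\big).$$

**Lemma 1** *Let $\Omega$ be a moment map of order $r$.*

*a) $\Omega(cf^2)\in\Gamma$ for all $c$ and $f$ as in (4).*

*b) If $r\ge1$ and $q\in\mathcal M$, then $f\mapsto\Omega(qf)$ is a moment map of order $r-1$. Hence $\Omega$ sends products of at most $r$ multipliers into $\Gamma$.*

*c) If $E$ is a linear functional with $E(cf^2)\ge0$ for all $c$ and $f$ as in (4), and $\omega\in\Gamma$, then $q\mapsto E(q)\omega$ is a moment map of order $r$.*

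*d) Every affine function that is non-negative on $\mathcal Z$ belongs to $\mathcal M$.*

*Proof* a) Choosing the $f_a$ in (3) to be multiples of $f$ gives $S_i(cf^2)\succeq0$. The other blocks are covered by (4).

b) Multiplication by $c_k$ adds one factor to $c$. Multiplication by the square of an affine function raises the degrees of $f$ and the $f_a$ by at most one.

c) Write $R_i\omega=\Pi(S)$ with $S\succeq0$ and take $S_i=E(\cdot)S$. Condition (3) follows by splitting $S$ into rank-one terms, and (4) is immediate.

d) Let $f$ be such a function. By Lagrange duality, with Slater point $0$, there is $\mu\ge0$ such that $f-\sum_k\mu_kc_k\ge0$ on $\mathbb R^L$. A non-negative quadratic polynomial is a sum of squares of affine functions. □

**Proposition 1** (Convex relaxation) *Under Assumptions 1 and 2, the sets $\Psi_r$ are convex and $\Theta\subseteq\Psi_{r+1}\subseteq\Psi_r\subseteq\Theta_2$ for all $r\ge1$.*

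*Proof* Convexity and nesting follow from the definition. Lemma 1c), with $E$ the evaluation at a point of $\mathcal Z$, gives $\Theta\subseteq\Psi_r$.

A point of $\Psi_1$ satisfies $h^*(w)\le w_0$, because $\Omega(1)\in\Gamma$. If $u^\top z\le\alpha$ is valid on $\mathcal Z$, then Lemma 1b) and d) give

$$(\alpha-u^\top z,\ \alpha w-Vu,\ \alpha w_0-u^\top v_0,\ *)\in\Gamma. \tag{5}$$

The first coordinate shows that $z\in\mathcal Z$. Adding small multiples of $\omega^\circ$ shows that the first three components of (5) lie in the closed cone generated by $\{1\}\times\operatorname{epi}h^*$. This implies the perspective constraints that define $\Theta_1$ in [8].

If $f^\top w\le\beta$ is valid on $\operatorname{dom}h^*$, then $\beta\tau-f^\top w\ge0$ on $\Gamma$. Applying this inequality to (5), with $\alpha=1$ and all $\|u\|_*\le1$, gives $\|\beta z-V^\top f\|\le\beta-f^\top w$. These are the constraints added in $\Theta_2$. □

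We can now state the main result.

**Theorem 1** (Dimension-free tightness) *Let Assumptions 1 and 2 hold, and let $\gamma$ be given by (2). For every $r\ge1$ and $\varepsilon\in(0,1/4]$, put*

$$\rho=(1+6\varepsilon)\,\gamma\,\sqrt{1+\frac{440\,\theta(\theta+\ln I)\,\nu\ln(1/\varepsilon)}{\varepsilon^2\,r}}. \tag{6}$$

*Then, for all $A$ and $b$,*

$$\sup_{z\in\mathcal Z}h(Az+b)\ \le\ \operatorname{val}_{\Psi_r}(A,b)\ \le\ \sup_{z\in\rho\mathcal Z}h(Az+b).$$

**Corollary 1** *Let Assumptions 1 and 2 hold.*

*a) For bounded $\theta$, the set $\Psi_r$ has tightness factor $O(\gamma\sqrt{1+\nu\log\nu/r})$.*

*b) If $\varepsilon\in(0,1/4]$ and $r\ge440\,\theta(\theta+\ln I)\nu\,\varepsilon^{-3}\ln(1/\varepsilon)$, then $\Psi_r$ has tightness factor $(1+8\varepsilon)\gamma$.*

*Proof* For a), take $\varepsilon=1/4$ and use $I\le\nu$. For b), use $(1+6\varepsilon)\sqrt{1+\varepsilon}\le1+8\varepsilon$. □

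**Remark 1** Suppose that an uncertainty set $\mathcal Z'$, not necessarily symmetric, satisfies $a^{-1}\mathcal Z\subseteq\mathcal Z'\subseteq\mathcal Z$. The approximation built for $\mathcal Z$ is then safe for $\mathcal Z'$, with tightness factor $a\rho$.

### 2.3 Step 3: Tractable robust counterpart

Suppose that all blocks are half-lines or Lorentz blocks, of dimension at most $n$. Then (3) and (4) are $I\binom{K+r}{r}$ linear matrix inequalities (LMIs) of order at most $n\binom{L+r}{r}$. Their total size is polynomial for fixed $r$.

These LMIs are strictly feasible. Scale $\omega^\circ$ so that $\tau=1$, and write $R_i\omega^\circ=\Pi(S_i^\circ)$ with $S_i^\circ\succ0$. Then take $\Omega=E(\cdot)\omega^\circ$ and $S_i=E(\cdot)S_i^\circ$, where $E$ is the average over $\mathcal Z$. By conic duality, $\operatorname{val}_{\Psi_r}(A(x),b(x))\le0$ is therefore equivalent to a system of LMIs and linear constraints in $x$ and the dual variables.

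**Remark 2** For other cones, (4) is an infinite family of convex constraints. For the remaining basic cones it can be replaced by a finite one. Let $\mathbf m$ be the vector of monomials of degree at most $r-j$.

For the exponential cone, let $M_1,M_2,M_3$ be the three components of $R_i\Omega(c\,\mathbf m\mathbf m^\top)$, and let $Y=M_1^{-1/2}M_2M_1^{-1/2}$. Impose the closure of the condition

$$M_1,M_2\succ0,\qquad M_3\succeq-M_1^{1/2}(\ln Y)M_1^{1/2}.$$

For a power cone, use $\pm M_3\preceq M_1^{1/2}Y^\alpha M_1^{1/2}$ instead. These conditions define convex cones with explicit self-concordant barriers [13]. For a semidefinite cone, use (3) with $S_i=R_i\circ\Omega$.

Each replacement holds at the moment maps of points of $\Theta$. Each also implies (4), by Jensen's inequality in the first two cases. The resulting set lies between $\Theta$ and $\Psi_r$, so Theorem 1 applies to it.

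## 3 Trade-off between level and tightness: proof of Theorem 1

We split a moment map into pieces on which $\omega$ and $z$ are almost uncorrelated, and we measure the progress of the splitting by a barrier function. Each piece is then compared with a pair of Gaussian vectors.

### 3.1 Preliminaries

The first lemma is a non-centered form of the estimates behind [20, 21]. It is proved in Appendix A.

**Lemma 2** *If $\tilde y,\tilde z\in\mathbb R^L$ are jointly Gaussian, with arbitrary means, then*

$$\mathbb E\,\tilde y^\top\tilde z\le\gamma\,\big(\mathbb E\|\tilde y\|_*^2\big)^{1/2}\big(\max_k\mathbb E\,\tilde z^\top Q_k\tilde z\big)^{1/2}.$$

Every proper cone has a logarithmically homogeneous self-concordant barrier whose parameter is at most its dimension [16]. For a Lorentz block, $-\ln(\alpha\beta-|u|^2)$ is such a barrier with parameter 2, and we use this one. After scaling up if necessary, each $\mathcal K_i$ thus has a barrier $F_i$ with parameter exactly $\theta_i$.

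For $\lambda\in\operatorname{int}\mathcal K_i$, put $\|y\|_\lambda=(y^\top\nabla^2F_i(\lambda)y)^{1/2}$. Let $\psi(t)=t-\ln(1+t)$. We use four standard facts [22, 23].

- **(B1)** $F_i(t\lambda)=F_i(\lambda)-\theta_i\ln t$ and $-\nabla F_i(\lambda)^\top\lambda=\theta_i$.
- **(B2)** If $\|y\|_\lambda\le1$, then $\lambda+y\in\mathcal K_i$.
- **(B3)** If $y\in\mathcal K_i$, then $\|y\|_\lambda\le-\nabla F_i(\lambda)^\top y$ and $F_i(\lambda+y)\le F_i(\lambda)$.
- **(B4)** If $\lambda+y\in\operatorname{int}\mathcal K_i$, then $F_i(\lambda+y)\ge F_i(\lambda)+\nabla F_i(\lambda)^\top y+\psi(\|y\|_\lambda)$.

The function $\psi$ is convex, and $\psi(t)\ge t^2/(2+2t)$ for $t\ge0$. We write $F(\omega)=\sum_iF_i(R_i\omega)$.

The next lemma is the reason why the dimension of a Lorentz block plays no role.

**Lemma 3** *Let $\Omega$ be a moment map of order at least one, and let $i$ be a Lorentz block with $\lambda=R_i\Omega(1)\in\operatorname{int}\mathcal K_i$. There are linear coordinates $(y_0,y')$ in which*

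$$\mathcal K_i=\{y_0\ge|y'|\},\qquad\lambda=(1,0),\qquad\|y\|_\lambda=\sqrt2\,|y|,$$

*and the following holds. Write $R_i\Omega=(E_i,U_i)$ in these coordinates. For $\bar z\in\mathbb R^L$, let $V_i$ be the matrix with columns $U_i(z_\ell-\bar z_\ell)$, and let $C_i=E_i\big((z-\bar z)(z-\bar z)^\top\big)$. Then*

$$\operatorname{Tr}(V_iN^{-1}V_i^\top)\le1\qquad\text{whenever }N\succ0\text{ and }N\succeq C_i.$$

*Proof* Regard $S_i(q)$ as the linearization of $q\,\xi\xi^\top$, where $\xi=(\xi_0,\xi')$. A substitution $\xi\mapsto(t_0\xi_0,\ t_1(\xi'-\xi_0v))$ with $t_0,t_1>0$ acts on $S_i$ by congruence, so it preserves (3). It acts on $\Pi\circ S_i$ by the linear map

$$(\alpha,\beta,u)\mapsto\big(t_0^2\alpha,\ t_1^2(\beta-2v^\top u+\alpha|v|^2),\ t_0t_1(u-\alpha v)\big).$$

This map preserves $\mathcal K_i$ and changes the barrier by a constant. Choose $v,t_0,t_1$ so that $\lambda$ goes to $(\frac12,\frac12,0)$. Then put $y_0=\alpha+\beta$ and $y'=(\alpha-\beta,2u)$. The barrier becomes $-\ln(y_0^2-|y'|^2)$ plus a constant, which gives the first three claims.

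At $\Pi(\xi\xi^\top)$ we have $y_0=\xi_0^2+|\xi'|^2$ and $y'=(\xi_0^2-|\xi'|^2,\,2\xi_0\xi')$. For $\phi=(\phi_0,\phi')\in\mathbb R\times\mathbb R^{n_i}$, expanding both sides shows that

$$\begin{aligned}y_0(1+|\phi|^2)-2\phi^\top y'={}&\big(\xi_0(1-\phi_0)-\xi'^\top\phi'\big)^2+\big|(1+\phi_0)\xi'-\xi_0\phi'\big|^2\\&+\sum_{a<b}(\xi'_a\phi'_b-\xi'_b\phi'_a)^2.\end{aligned}$$

If $\phi$ is affine in $z$, the linearization of the right-hand side is non-negative by (3). Hence

$$2\sum_aU_i(\phi_a)_a\le1+E_i(|\phi|^2).$$

Take $\phi=V_iN^{-1}(z-\bar z)$ and let $\chi=\operatorname{Tr}(V_iN^{-1}V_i^\top)$. We obtain $2\chi\le1+\operatorname{Tr}(V_iN^{-1}C_iN^{-1}V_i^\top)\le1+\chi$. □

### 3.2 Splitting a moment map

For the rest of this section, fix a linear map $B:\mathcal L\to\mathbb R^L$ and a linear form $p$ on $\mathcal L$ such that

$$\|B\omega\|_*\le p(\omega)\qquad\forall\omega\in\Gamma. \tag{7}$$

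Our aim is to bound

$$T(\Omega)=\sum_{\ell\in[L]}e_\ell^\top B\,\Omega(z_\ell).$$

Call a moment map *normalized* if $p(\Omega(1))=1$ and $R_i\Omega(1)\in\operatorname{int}\mathcal K_i$ for all $i$. For a normalized map of order at least one, we write

$$\bar\omega=\Omega(1),\quad\lambda_i=R_i\bar\omega,\quad E=p\circ\Omega,\quad\bar z=E(z),\quad C=E\big((z-\bar z)(z-\bar z)^\top\big).$$

Since $E\ge0$ on $\mathcal M$, we have $C\succeq0$ and

$$\bar z^\top Q_k\bar z+\operatorname{Tr}(Q_kC)\le1\qquad\forall k\in[K]. \tag{8}$$

In particular, $\bar z\in\mathcal Z$. We measure the correlation between block $i$ and a polynomial $q$ by the vector

$$\Delta_i(q)=\nabla^2F_i(\lambda_i)^{1/2}\,R_i\big(\Omega(q)-E(q)\bar\omega\big).$$

A *partition* is a finite family of multipliers $q_j\in\mathcal M$ with $\sum_jq_j=1$. It is *strict* if each $q_j$ is the sum of a multiplier and a positive constant. For a strict partition, the numbers $\pi_j=E(q_j)$ are positive and sum to one. By Lemma 1b), the maps $\Omega(q_j\,\cdot)/\pi_j$ are normalized moment maps of one order less. The *gain* of a strict partition is

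$$\sum_j\pi_jF\big(\Omega(q_j)/\pi_j\big)-F(\bar\omega).$$

The *defect* $D(\Omega)\in[0,\infty]$ is the supremum of all gains.

**Lemma 4** *Let $\Omega$ be normalized, of order at least one, with finite defect $D$. For every partition $(q_j)$ and every choice of blocks $i(j)$,*

$$\sum_i\Big(\sum_j|\Delta_i(q_j)|\Big)^2\le6\theta D, \tag{9}$$

$$\sum_j|\Delta_{i(j)}(q_j)|\le\sqrt{2D}+2D. \tag{10}$$

*Proof* We may assume that the partition is strict, by mixing it with a constant partition and passing to the limit. Apply (B4) in each block. The linear terms cancel, and we get

$$\sum_i\sum_j\pi_j\,\psi\big(|\Delta_i(q_j)|/\pi_j\big)\le D. \tag{11}$$

Let $t_i=\sum_j|\Delta_i(q_j)|$. Jensen's inequality gives $\sum_i\psi(t_i)\le D$. By (B3) and (B1),

$$t_i\le-\nabla F_i(\lambda_i)^\top\sum_j\big(R_i\Omega(q_j)+\pi_j\lambda_i\big)=2\theta_i.$$

Thus $\psi(t_i)\ge t_i^2/(6\theta)$, which proves (9).

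Let $t$ be the left-hand side of (10). Keep only the terms with $i=i(j)$ in (11) and apply Jensen's inequality. This gives $\psi(t)\le D$. Hence $t^2\le2D+2Dt$, which implies (10). □

A small defect makes it possible to find one covariance matrix that serves all blocks at once. Let $X_i$ be the matrix with columns $\Delta_i(z_\ell)$, $\ell\in[L]$.

**Lemma 5** *Let $\Omega$ be as in Lemma 4, and let $C_i$ be as in Lemma 3 with $\bar z=E(z)$.*

*a) $\sum_i\operatorname{Tr}(Q_kX_i^\top X_i)\le18\theta D$ for all $k$.*

*b) There is $N_0\succeq0$ such that $C+N_0\succeq C_i$ for all Lorentz blocks $i$, and $\operatorname{Tr}(Q_kN_0)\le4\sqrt D+6D$ for all $k$.*

*Proof* a) Fix $k$. The polynomials

$$q_a=2^{-L-1}\big(1+a^\top Q_k^{1/2}z\big)^2,\qquad a\in\{-1,1\}^L,$$

form a partition together with $c_k/2$. Let $M=X_iQ_k^{1/2}$, and let $\tilde a$ be uniform on $\{-1,1\}^L$. Then

$$\sum_a|\Delta_i(q_a)|\ge\frac12\sum_a|\Delta_i(q_a-q_{-a})|=\mathbb E|M\tilde a|.$$

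We have $\mathbb E|M\tilde a|^2=\operatorname{Tr}(M^\top M)$ and $\mathbb E|M\tilde a|^4\le3(\operatorname{Tr}M^\top M)^2$. Hölder's inequality therefore gives $(\mathbb E|M\tilde a|)^2\ge\operatorname{Tr}(M^\top M)/3$. Now apply (9).

b) In this part, $i$ runs over the Lorentz blocks. Minimize $\max_k\operatorname{Tr}(Q_kN_0)$ subject to $N_0\succeq0$ and $N_0\succeq C_i-C$ for all $i$. This problem is strictly feasible, and its minimum is attained because $\sum_kQ_k\succ0$. By semidefinite duality, the minimum equals

$$\max\Big\{\sum_i\operatorname{Tr}\big(G_i(C_i-C)\big):\ G_i\succeq0,\ \sum_iG_i\preceq\sum_k\mu_kQ_k,\ \mu\ge0,\ \sum_k\mu_k=1\Big\}.$$

Take a feasible point, and put $G=\sum_iG_i$ and $q_i=(z-\bar z)^\top G_i(z-\bar z)/4\in\mathcal M$. Then

$$4\Big(1-\sum_iq_i\Big)=2(1-z^\top Gz)+2(1-\bar z^\top G\bar z)+(z+\bar z)^\top G(z+\bar z).$$

The right-hand side belongs to $\mathcal M$, because $G\preceq\sum_k\mu_kQ_k$ and $\bar z\in\mathcal Z$. So the $q_i$ are part of a partition. In the coordinates of Lemma 3, $|\Delta_i(q)|\ge\sqrt2\,|E_i(q)-E(q)|$. By (10),

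$$\sum_i\operatorname{Tr}\big(G_i(C_i-C)\big)=4\sum_i\big(E_i(q_i)-E(q_i)\big)\le2\sqrt2\,(\sqrt{2D}+2D)\le4\sqrt D+6D.\qquad□$$

### 3.3 Gaussian rounding

Fix $\varepsilon\in(0,1/4]$ and put $\kappa=440\,\theta(\theta+\ln I)/\varepsilon^2$.

**Proposition 2** (Rounding) *If $\Omega$ is normalized, of order at least one, with finite defect $D$, then*

$$T(\Omega)\le(1+\varepsilon)^2\gamma\sqrt{1+\kappa D}.$$

*Proof* Let $t=24(\theta+\ln I)/\varepsilon^2$. For a small $\delta>0$, let

$$N=C+N_0+t\sum_iX_i^\top X_i+\delta\,\mathrm{Id},$$

with $N_0$ from Lemma 5. Let $X$ be the matrix with columns $\Omega(z_\ell)-\bar z_\ell\bar\omega$. For a standard Gaussian vector $\tilde g\in\mathbb R^L$, define

$$\tilde z=\bar z+N^{1/2}\tilde g,\qquad\tilde d=XN^{-1/2}\tilde g,\qquad\tilde y=B(\bar\omega+\tilde d).$$

Then $\tilde d\in\mathcal L$, $p(\tilde d)=0$, and

$$\mathbb E\,\tilde y^\top\tilde z=\bar z^\top B\bar\omega+\operatorname{Tr}(BX)=T(\Omega). \tag{12}$$

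We first bound $\tilde z$. By (8), Lemma 5 and the inequality $4\sqrt D\le2\varepsilon+2D/\varepsilon$,

$$\begin{aligned}\mathbb E\,\tilde z^\top Q_k\tilde z&\le1+4\sqrt D+6D+18\,t\theta D+\delta\operatorname{Tr}Q_k\\&\le(1+\varepsilon)^2(1+\kappa D)+\delta\operatorname{Tr}Q_k.\end{aligned} \tag{13}$$

Here we used $18t\theta+6+2/\varepsilon\le\kappa$.

To bound $\tilde y$, let

$$\sigma_i=\min\{\sigma'\ge0:\sigma'\lambda_i+R_i\tilde d\in\mathcal K_i\},\qquad\sigma=\max\{1,\sigma_1,\dots,\sigma_I\}.$$

Then $\sigma\bar\omega+\tilde d\in\Gamma$, so (7) gives

$$\|\tilde y\|_*\le\|B(\sigma\bar\omega+\tilde d)\|_*+(\sigma-1)\|B\bar\omega\|_*\le1+2(\sigma-1). \tag{14}$$

By (B2) and $N\succeq tX_i^\top X_i$,

$$\sigma_i\le\|R_i\tilde d\|_{\lambda_i}=|X_iN^{-1/2}\tilde g|\le|\tilde g|/\sqrt t. \tag{15}$$

Since $\sigma_i$ is a sublinear function of $\tilde g$, it is $t^{-1/2}$-Lipschitz. We claim that $\mathbb E\sigma_i\le1+\sqrt{\theta/t}$.

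- If block $i$ is not a Lorentz block, then $X_iN^{-1/2}$ has $\theta_i$ rows and operator norm at most $t^{-1/2}$. Hence $\mathbb E\sigma_i\le\sqrt{\theta_i/t}$.
- For a Lorentz block, write $R_i\tilde d=(\tilde d_0,\ V_iN^{-1/2}\tilde g)$ in the coordinates of Lemma 3. Then $\sigma_i\le|\tilde d_0|+|V_iN^{-1/2}\tilde g|$. By (15), $\tilde d_0$ is a linear form in $\tilde g$ of norm at most $t^{-1/2}$, so $\mathbb E|\tilde d_0|\le t^{-1/2}$. Since $N\succeq C_i$, Lemma 3 gives $\mathbb E|V_iN^{-1/2}\tilde g|^2\le1$.

This proves the claim. Now let $Y=\sqrt t\,\max_i(\sigma_i-\mathbb E\sigma_i)_+$. Gaussian concentration for Lipschitz functions and a union bound give $\mathbb P(Y^2>u)\le Ie^{-u/2}$ for $u>0$. Hence $\mathbb EY^2\le2\ln I+2$, and

$$\big(\mathbb E(\sigma-1)^2\big)^{1/2}\le\frac{\sqrt\theta+\sqrt{2\ln I+2}}{\sqrt t}\le\sqrt{\frac{6(\theta+\ln I)}{t}}=\frac\varepsilon2.$$

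By (14), $(\mathbb E\|\tilde y\|_*^2)^{1/2}\le1+\varepsilon$. Combine this with (12), (13) and Lemma 2, and let $\delta\to0$. □

### 3.4 Reducing the defect

**Proposition 3** (Conditioning) *If $\Omega$ is a normalized moment map of order $r\ge1$, then $T(\Omega)\le\rho$, with $\rho$ given by (6).*

*Proof* We first modify $\Omega$ so that the barrier stays bounded under splitting. Let

$$\Omega'=(1-\varepsilon)\Omega+\varepsilon E(\cdot)\bar\omega.$$

By Lemma 1a) and c), this is a moment map of order $r$. It satisfies $\Omega'(1)=\bar\omega$ and $p\circ\Omega'=E$. Since $\bar z\in\mathcal Z$ and $\|B\bar\omega\|_*\le1$,

$$T(\Omega')=(1-\varepsilon)T(\Omega)+\varepsilon\bar z^\top B\bar\omega\ge(1-\varepsilon)T(\Omega)-\varepsilon. \tag{16}$$

We build a tree of depth $r$ whose nodes are polynomials. The root is $1$. The children of a node $P$ are the products $Pq_j$, for a strict partition $(q_j)$ chosen below. A node $P$ at depth $u$ carries the weight $E(P)>0$ and the normalized moment map $\Omega_P=\Omega'(P\,\cdot)/E(P)$, which has order $r-u$. At each depth the polynomials sum to one, and so do the weights.

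Whatever partitions are chosen, $\Omega(P)\in\Gamma$ by Lemma 1b). Therefore $\Omega_P(1)-\varepsilon\bar\omega\in\Gamma$, and (B3) and (B1) give

$$F(\Omega_P(1))\le F(\bar\omega)+\nu\ln(1/\varepsilon). \tag{17}$$

In particular, every node at depth less than $r$ has a finite defect. Fix $\delta>0$, and choose at each such node a strict partition with gain at least $D(\Omega_P)-\delta$.

The weighted average of $F(\Omega_P(1))$ equals $F(\bar\omega)$ at depth $0$. From one depth to the next, it grows by the weighted average of the gains. By (17), there is a depth $u<r$ at which

$$\sum_{P\text{ at depth }u}E(P)\,D(\Omega_P)\le\frac{\nu\ln(1/\varepsilon)}{r}+\delta.$$

By linearity, $T(\Omega')=\sum_PE(P)T(\Omega_P)$, where the sum runs over this depth. Apply Proposition 2 to each term, use the concavity of the square root, and let $\delta\to0$. This gives

$$T(\Omega')\le(1+\varepsilon)^2\gamma\sqrt{1+\kappa\nu\ln(1/\varepsilon)/r}.$$

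The claim now follows from (16), because $\gamma\ge1$ and $\big((1+\varepsilon)^2+\varepsilon\big)/(1-\varepsilon)\le1+6\varepsilon$ for $\varepsilon\le1/4$. □

*Proof of Theorem 1* The first inequality follows from $\Theta\subseteq\Psi_r$.

For the second, we first note that (7) implies

$$T(\Omega)\le\rho\,p(\Omega(1)) \tag{18}$$

for every moment map of order $r$. To see this, replace $p$ by $p+\delta\tau$ and $\Omega$ by $q\mapsto\Omega(q)+\delta q(0)\omega^\circ$. Condition (7) still holds, and a positive multiple of the new map is normalized. Apply Proposition 3 and let $\delta\to0$.

Let $v=\sup_{z\in\rho\mathcal Z}h(Az+b)$, which we may assume to be finite. Put

$$B\omega=\rho A^\top w,\qquad p(\omega)=v\tau+w_0-b^\top w.$$

If $h^*(w)\le w_0$, then $w^\top(Az+b)-w_0\le v$ for all $z\in\rho\mathcal Z$. This is (7) for $\tau=1$. It extends to $\tau>0$ by scaling, and to $\tau=0$ by adding small multiples of $\omega^\circ$.

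For the moment map of a point of $\Psi_r$, inequality (18) reads

$$\rho\operatorname{Tr}(A^\top V)\le\rho\,(v+w_0-b^\top w).$$

Hence $\operatorname{val}_{\Psi_r}(A,b)\le v$. □

## 4 Connection with earlier approaches

### 4.1 The original RPT hierarchy

Two refinements of $\Theta_2$ are proposed in [8]. The set $\Theta_3$ adds products of conic quadratic constraints, formed as in [8, Example 2]. The set $\Theta_{LMI,3}$ also introduces linearizations $W$ of $ww^\top$ and $Z$ of $zz^\top$. It imposes valid convex constraints on $(w,W)$ and on $(z,Z)$ separately, and requires the joint moment matrix to be positive semidefinite. Theorem 1 has no analogue for these sets.

**Example 1** Let $\mathcal Z=\{z\in\mathbb R^2:|z|\le1\}$ and $h(y,\bar y)=|y|+\bar y$ with $y\in\mathbb R^2$. Then $h^*$ is the indicator function of $\{|w|\le1,\ \bar w=1\}$. Given $\rho\ge1$, define $A$ and $b$ by

$$y=(1+z_1/\rho)e_1,\qquad\bar y=-(1+z_1/\rho).$$

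Then $h(Az+b)=0$ on $\rho\mathcal Z$. Choose $\varphi\in(0,\pi/2)$ with $\tan\varphi=1/\rho$, and take

$$w=\cos\varphi\,e_1,\quad z=0,\quad V=\sin\varphi\,e_1e_1^\top,\quad W=Z=e_1e_1^\top,\quad w_0=0,\quad v_0=0,$$

with $\bar wz$ linearized as $z$.

The products of the two norm constraints require that $|w|$, $|z|$ and the spectral or Frobenius norm of $V$ be at most one, and this holds. The pairs $(w,W)$ and $(z,Z)$ are moments of distributions on $\{\pm e_1\}$, so they satisfy all valid convex constraints. The joint moment matrix is a Gram matrix, in which $1$, $z_1$ and $w_1$ are represented by $(1,0)$, $(0,1)$ and $(\cos\varphi,\sin\varphi)$.

The point therefore lies in $\Theta_{LMI,3}$. Its objective value is

$$\rho^{-1}\sin\varphi+\cos\varphi-1=\sqrt{1+\rho^{-2}}-1>0.$$

So $\Theta_{LMI,3}$ has no finite tightness factor. By Corollary 1, the factor of $\Psi_r$ is finite for all $r$ and tends to one.

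**Example 2** Let $\mathcal Z=[-1,1]^L$, $h=|\cdot|$, $A=\mathrm{Id}$ and $b=0$. The point with $V=\mathrm{Id}$ and all other components zero lies in $\Theta_2$ and has objective value $L$. The true value is $\sqrt L$. Thus every tightness factor of $\Theta_2$ is at least $\sqrt L$, whereas $\Psi_1$ has a constant factor.

One may intersect $\Psi_r$ with any of the sets from [8]. Theorem 1 remains valid for the intersection.

### 4.2 Quadratic constraints and operator norms

Ben-Tal, Nemirovski and Roos [7] obtain logarithmic tightness factors for quadratic constraints on intersections of ellipsoids; see also [6, Chapter 7]. Their conic quadratic results assume that the two sides of the constraint are perturbed independently. Under the same assumption, [6, Chapter 7] gives the factor $\pi/2$ on boxes. Boni, Ben-Tal and Nemirovski [9] formulate an approximation for perturbations shared by both sides.

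On boxes, Corollary 1b) lowers $\pi/2$ to $(1+\varepsilon)\sqrt{\pi/2}$ without any independence assumption, at the price of a larger program. It gives the same constant for every $h$, at a level that depends only on $\varepsilon$ and the weights.

For one conic quadratic constraint on one ellipsoid, an exact semidefinite counterpart follows from Hildebrand [15], and we add nothing in that case. Our treatment of Lorentz blocks is close in spirit to his. For one ellipsoid and a fixed number of quadratic blocks, a given $x$ can be tested by algebraic methods for systems of few quadratic equations [5]. These methods do not supply an explicit convex formulation.

When $h$ is a norm and $b=0$, the worst case in (1) is an operator norm. The constant $\sqrt{\pi/2}$ and the order $\sqrt{\ln K}$ are then known for the Euclidean norm [20, 21]. Juditsky, Kotsalis and Nemirovski [17] obtain logarithmic factors for a large class of norms, with much smaller programs than ours. Theorem 1 requires no symmetry or homogeneity of $h$, and it holds uniformly in $b$.

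If $\mathcal Z$ is a box, (1) says that a zonotope lies in a convex set. When that set is known only through a membership oracle, the optimal factor is $\Theta(\sqrt{m/\log m})$ [12]. Some structural information on $h$ is therefore necessary for a dimension-free bound.

### 4.3 Convergent hierarchies and conditioning

Definition 1 combines RPT with moment and matrix sum-of-squares relaxations [19, 24]. For bilinear problems over general cones, Aubrun, Müller-Hermes and Plávala [1] prove that a hierarchy of symmetric extensions converges. Zeiss et al. [26] prove an additive error of order $r^{-1/2}$, with a constant that depends on the two convex bodies. These results allow more general sets than Assumption 1, and their error tends to zero. Our bound tends to $\gamma$, but it is multiplicative, and the level it requires does not depend on $L$, $K$ or the dimensions of the Lorentz blocks.

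The idea of conditioning until a bounded potential stops growing comes from correlation rounding [4] and from information-theoretic de Finetti theorems [10, 26]. Reweighting by sums of squares is used in [2, 3]. What we add is the use of the barrier as the potential, and the common covariance matrix of Lemma 5.

## 5 Lower bounds on the tightness factor

We use three known results.

- **Briët, Regev and Saket** [11, Theorem 1.3]. For every $\rho<\sqrt{\pi/2}$, it is NP-hard to approximate $\max_{z\in[-1,1]^L}|Az|$ within a factor $\rho$.
- **Grigoriev** [14] **and Schoenebeck** [25]. For every $\delta>0$ there are constants $a_1,a_2>0$ with the following property. For all large $L$, there is a system of $M=a_1L$ equations $z_iz_jz_k=\pm1$, each in three distinct variables, such that no point of $\{-1,1\}^L$ satisfies more than $(1/2+\delta)M$ of them. Moreover, some linear functional $E$ on the polynomials of degree at most $a_2L$ has $E(1)=1$, is non-negative on squares, and vanishes on the multiples of these equations and of the polynomials $z_\ell^2-1$.
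- **Kashin** [18]. There is a constant $a_3$ such that every $\mathbb R^L$ has a subspace $\mathcal E$ of dimension at least $L/2$ on which $|w|\le a_3\|w\|_1/\sqrt L$.

**Proposition 4** (Limits of the approximation)

*a) Let $\rho<\sqrt{\pi/2}$. Unless P = NP, robust conic quadratic constraints on boxes have no safe approximation with tightness factor $\rho$ that can be constructed and optimized over in polynomial time.*

*b) There is a constant $a>0$ such that, for arbitrarily large $\nu$, some sum-of-max function of total weight $\nu$ on a box has the following property. For all $r\le a\nu$, every tightness factor of $\Psi_r$ is at least $7/5>1.1\sqrt{\pi/2}$.*

*c) For arbitrarily large $\nu$, there is a function with $\theta=1$ and total weight $\nu$ on a Euclidean ball for which every tightness factor of $\Psi_1$ is at least a constant times $\sqrt\nu$.*

*Proof* a) Minimize $x$ over such an approximation of the constraint $|Az|\le x$ for all $z\in[-1,1]^L$. The optimal value lies between $\max_z|Az|$ and $\rho\max_z|Az|$. The first cited result applies.

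b) Take the system above with $\delta=1/14$. For an equation $e$, let $z_e$ be the vector of its three variables, and let $\mathcal S_e\subseteq\{-1,1\}^3$ be the set of its four solutions. Put

$$h(y)=\sum_e\max_{u\in\mathcal S_e}y_{eu},\qquad(Az)_{eu}=u^\top z_e,\qquad b=0.$$

The cone $\Gamma$ is given by $\tau,w_0,w_{eu}\ge0$ and $\sum_uw_{eu}=\tau$ for all $e$. Hence $\nu=4M+2$.

At a vertex of the box, a satisfied equation contributes $3$ to $h(Az)$ and a violated one contributes $1$. By convexity, $h(Az)\le(2+2\delta)M=15M/7$ on the box.

Let $\chi_{eu}=\prod_{j=1}^3(1+u_jz_{e,j})/2$. If $2r+6\le a_2L$, define $\Omega(q)$ by

$$\tau=E(q),\qquad w_{eu}=E(q\chi_{eu}),\qquad w_0=0.$$

The polynomial $1-\sum_u\chi_{eu}$ is a multiple of equation $e$, so $\Omega(q)\in\mathcal L$. Condition (4) holds with value zero if $c$ contains a factor $1-z_\ell^2$. For $c=1$, it holds because $E(f^2)\ge0$ and $E(f^2\chi_{eu})=E((f\chi_{eu})^2)\ge0$. So $\Omega$ is a moment map of order $r$. Its objective value is

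$$\sum_{e,u}E(\chi_{eu}\,u^\top z_e)=3M.$$

Since $h$ is positively homogeneous, every tightness factor is at least $3M/(15M/7)=7/5$.

c) Let $\mathcal Z$ be the unit ball, and let $h$ be the support function of $\{w\in\mathcal E:\|w\|_1\le1\}$. Describe $\Gamma$ by $\tau,w_0\ge0$, $s_j\pm w_j\ge0$, $\sum_js_j=\tau$ and $w\in\mathcal E$. Then $\nu=2L+2$.

Let $P$ be the orthogonal projection onto $\mathcal E$. For $q\in\mathbb R[z]_2$, define $\Omega(q)$ by

$$s_j\pm w_j=q(\pm Pe_j)/L,\qquad\tau=\sum_js_j,\qquad w_0=0.$$

Then $w=P\nabla q(0)/L\in\mathcal E$, and (4) holds because $\pm Pe_j\in\mathcal Z$. This gives a point of $\Psi_1$ with $V=P/L$. For $A=\mathrm{Id}$ and $b=0$, its objective value is at least $1/2$. On the other hand, $h\le a_3\rho/\sqrt L$ on $\rho\mathcal Z$. Hence $\rho\ge\sqrt L/(2a_3)$. □

## 6 Conclusion

We extended the RPT hierarchy of [8] and bounded the conservatism of every new level on bounded intersections of concentric ellipsoids and elliptic cylinders. For bounded $\theta$ and fixed $\varepsilon$, a number of levels nearly linear in $\nu$ gives the factor $1+\varepsilon$ on ellipsoids and $(1+\varepsilon)\sqrt{\pi/2}$ on boxes. On boxes, the constant is optimal unless P = NP, and the number of levels is optimal for this hierarchy up to $\log\nu$.

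These are worst-case guarantees. The formulation grows exponentially with $r$, the constants in (6) are not optimized, and we have not run numerical experiments. The best dependence on $\varepsilon$ remains open. So does a treatment of non-symmetric uncertainty sets that improves on Remark 1.

## A Proof of Lemma 2

By scaling, we may assume that $\mathbb E\,\tilde z^\top Q_k\tilde z\le1$ for all $k$.

**General case.** By the Cauchy–Schwarz inequality, it suffices to show that $\mathbb E\|\tilde z\|^2\le(1+\sqrt{2\ln K})^2$. This is clear for $K=1$, so let $K\ge2$.

Let $Q_k^{1/2}\tilde z$ have mean $\mu$ and covariance $\Sigma$. The matrix $M=\mu\mu^\top+\Sigma$ has trace at most one. For $0<t<1/2$ and an independent standard Gaussian vector $\tilde g$,

$$\begin{aligned}\mathbb E\,e^{t\tilde z^\top Q_k\tilde z}&=\mathbb E\,e^{\sqrt{2t}\,\tilde g^\top Q_k^{1/2}\tilde z}=\mathbb E\big[\cosh(\sqrt{2t}\,\tilde g^\top\mu)\,e^{t\tilde g^\top\Sigma\tilde g}\big]\\&\le\mathbb E\,e^{t\tilde g^\top M\tilde g}\le(1-2t)^{-1/2}.\end{aligned}$$

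Jensen's inequality and the bound $-\frac12\ln(1-2t)\le t+t^2/(1-2t)$ give

$$\mathbb E\max_k\tilde z^\top Q_k\tilde z\le\frac{\ln K}{t}+1+\frac{t}{1-2t}.$$

For $t=\sqrt{\ln K}/(1+2\sqrt{\ln K})$, the right-hand side equals $1+2\sqrt{\ln K}+2\ln K$. This is at most $(1+\sqrt{2\ln K})^2$.

**Box.** We first show that every Gaussian variable $Y=a+\beta\tilde g$ satisfies

$$\mathbb E|Y|\ge\sqrt{2/\pi}\,(\mathbb EY^2)^{1/2}.$$

We may assume $\beta>0$. The even function $f(a)=\mathbb E|a+\beta\tilde g|$ has derivative $2\,\mathbb P(\tilde g\le a/\beta)-1$. This derivative vanishes at $0$ and is concave on $\mathbb R_+$. Hence $f'(a)/a$ is non-increasing for $a>0$, and $u\mapsto f(\sqrt u)$ is concave. For an independent standard Gaussian variable $\tilde g'$, Jensen's inequality gives

$$f(a)\ge\mathbb Ef(a\tilde g')=\sqrt{2/\pi}\,\sqrt{a^2+\beta^2},$$

as claimed. Since $\mathbb E\tilde z_\ell^2\le1$ for all $\ell$, we conclude that

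$$\mathbb E\,\tilde y^\top\tilde z\le\sum_\ell(\mathbb E\tilde y_\ell^2)^{1/2}\le\sqrt{\pi/2}\;\mathbb E\|\tilde y\|_1\le\sqrt{\pi/2}\,\big(\mathbb E\|\tilde y\|_1^2\big)^{1/2}.\qquad□$$
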